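# A FOURTH-ROOT LAW FOR ADVERSARIAL DROPOUTS IN STATISTICALLY PRIVATE ANALYSIS OF VERTICALLY PARTITIONED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study differential privacy on vertically partitioned data when clients may drop out and the remaining clients must still obtain a result. Of $N$ clients, at least $h$ are honest. The others are chosen in advance by a computationally unbounded adversary, and follow the protocol until it makes them crash. The clients have access to ideal secure computation with identifiable abort. Restarting after every crash can expose one output per corrupted client. We propose TRACE, which runs an arbitrary mechanism and, with high probability, exposes only $\tilde O(\sqrt{N/h})$ outputs. It uses polynomially many rounds but exponential computation. We then show that this is optimal up to logarithmic factors among protocols with polynomially many rounds. Specifically, the optimal error for $d$ product queries is $\tilde\Theta((N/h)^{1/4}\sqrt d/\epsilon)$, provided that $\epsilon\le1$, $\delta\le\epsilon/100$, $N/h$ is at least logarithmic, and $d$ and the number of records are at least polynomially large. A trusted curator achieves $\tilde O(\sqrt d/\epsilon)$.

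## 1 INTRODUCTION

In vertical federated learning (VFL), each client holds some columns of a sensitive dataset. The SPCA paper (Anonymous) asks whether such clients can match the accuracy of centralized differential privacy (DP) without trusting anyone. For principal component analysis (PCA) with semi-honest clients, it answers positively by perturbing the covariance matrix inside a secure multiparty computation (MPC). It leaves two directions open: tasks beyond PCA, and clients who deviate from the protocol.

We show that these two directions interact, even for the mildest deviation, which is to leave. Without an honest majority, a coalition can see the outcome of an MPC and then withdraw one member before the honest clients see it. The survivors must start again. In VFL, the missing columns change the contribution of every record, so the new outcome answers a new query and consumes more privacy budget. *How much accuracy must be given up to guarantee that the survivors obtain a result?*

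**Related works.** Dropouts have been treated for sums in horizontal federated learning (Bonawitz et al., 2017) and for particular VFL training procedures (Sun et al., 2023; Qiu et al., 2023). For general functions, Cleve (1986) rules out complete fairness without an honest majority. The closest positive result we know is due to Ishai et al. (2011), where an adversary controlling $t$ parties learns up to $t+1$ outputs. Delegating to a random committee, as in Cohen et al. (2018), reduces this to $\tilde O(N/h)$. Partially fair protocols (Gordon & Katz, 2010; Beimel et al., 2011) apply to functions with a small domain or range. The multiparty versions need a number of rounds that is doubly exponential in the number of corruptions.

We borrow several ideas. A hidden release time, with backup shares for every set of survivors, comes from the partial fairness literature. Disclosing a value through many noisy readings goes back to Luby et al. (1983) and Beaver & Goldwasser (1989). Our scoring rule is in the spirit of fingerprinting codes (Tardos, 2003). Our attack conceals the identity of the honest party, as does the coin-flipping attack of Beimel et al. (2018), and it ends with a reconstruction argument in the style of Dinur & Nissim (2003).

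**Our contribution.** We determine the worst-case cost of dropouts, up to logarithmic factors, for a static, unbounded adversary whose only deviation is to crash clients.

- Every mechanism can be run with guaranteed output at the privacy cost of $\tilde O(\sqrt{N/h})$ runs (Theorem 1). The protocol uses the adversary's crashes as evidence about who is honest. It has polynomially many rounds, and its computation is exponential in $\tilde O(N/h)$.
- For a family of counting queries on sufficiently large datasets, every protocol with polynomially many rounds that delivers the result to the clients loses a factor $\tilde\Omega((N/h)^{1/4})$ against a trusted curator (Theorem 2). This holds even with ideal MPC and arbitrary correlated randomness, and it matches the upper bound.

Covariance release, the task solved by SPCA, loses only a constant factor (Proposition 1). Thus its positive answer survives dropouts for PCA, but does not extend to general tasks.

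## 2 PRELIMINARIES

### 2.1 Differential Privacy (DP)

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all $D,D'$ that differ by replacing one record. We use two standard facts, both for $\epsilon\le1$.

1. For $\delta\le1/2$, answering $L$ adaptively chosen queries of $\mathcal L_2$ sensitivity $\Delta$ with Gaussian noise of standard deviation $O(\Delta\sqrt{L\log(1/\delta)}/\epsilon)$ is $(\epsilon,\delta)$-DP (Mironov, 2017).
2. An $(\epsilon,\delta)$-DP mechanism is $(1,e\delta/\epsilon)$-DP for groups of $\lfloor1/\epsilon\rfloor$ records.

The notation $\tilde O$ hides factors polylogarithmic in $N$, $d$, $1/\delta$ and the inverse failure probability.

### 2.2 Secure Multiparty Computation (MPC)

There are $N\ge2$ clients, who interact for at most $R$ synchronous rounds. They may start with any correlated randomness that is independent of the data. In each round they either send private and broadcast messages or make a *call*.

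In a call, an agreed set of live clients gives inputs to a memoryless trusted party, which evaluates a function and returns an output to each of them. Its coins are the XOR of coins supplied by the participants. We allow exact real numbers, viewed as bit strings. An *XOR sharing* of a value among a set of clients gives them uniformly random strings whose XOR is that value.

The adversary is unbounded. It corrupts at most $N-h$ clients before the protocol starts and sees their states. In each round it first sees what its clients would receive, and then decides which of them *crash*. A client that crashes sends nothing from that round on, and its crash is announced. A call in which a participant crashes *fails*, and only the adversary has seen outputs from it.

These calls model MPC with identifiable abort, which can be realized for finite functions without an honest majority (Ishai et al., 2014).

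## 3 PROBLEM DEFINITION AND CHALLENGES

### 3.1 Vertical Federated Learning with Dropouts

The dataset $D$ has $m$ records, and its columns are partitioned among the clients. The untrusted server holds no data. We treat it as a listener on the broadcast channel who shares its view with the adversary.

A task is a family of mechanisms $\mathcal M_S$, $S\subseteq[N]$, where $\mathcal M_S$ reads only the columns of the clients in $S$. Each surviving client outputs a pair $(S,a)$, and we call $S$ its *label*. The protocol may include or omit a client that crashed, but it may not omit a survivor.

Our running example is the multi-client analogue of a covariance entry. Client $i$ holds $x_i\in\{\pm1\}^{m\times d}$, and the *product queries* are
$$f_S(D)_c=\sum_{r=1}^m\prod_{i\in S}x_i[r,c],\qquad c\in[d].$$

**Definition 1** (accuracy). *A protocol for product queries is $\alpha$-accurate if, for every $D$ and every adversary, the following holds with probability at least $0.99$. Each honest client outputs some $(S,a)$ such that $S$ contains all clients that never crash and $\|a-f_S(D)\|_\infty\le\alpha$.*

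### 3.2 Privacy Requirements

We extend the client-observed DP of the SPCA paper to coalitions.

**Definition 2** (coalition-observed DP). *A protocol is $(\epsilon,\delta)$-coalition-observed DP if the view of every adversary satisfies the $(\epsilon,\delta)$-DP inequality for all $D,D'$ that differ in one record, and only in columns of honest clients.*

### 3.3 Baseline Solutions and Challenges

**Baseline in the centralized setting.** A trusted curator answers the product queries with Gaussian noise and has error $\tilde O(\sqrt d/\epsilon)$, whoever drops out.

**Baseline in vertical FL.** The clients compute an XOR sharing of the result among a random committee of $\tilde O(N/h)$ members. The committee tries to open it, and everyone restarts if the opening fails. Each member can expose one output, which gives error $\tilde O(\sqrt{N/h}\cdot\sqrt d/\epsilon)$.

For PCA there is a simple way to do better.

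**Proposition 1.** *Suppose that records have norm at most $1$. The survivors can obtain the covariance matrix of their columns, with Gaussian noise of variance $\sigma^2$ per entry, at a coalition-observed Rényi DP cost of at most two centralized releases with the same $\sigma$.*

*Proof.* The live clients repeat a call that outputs their covariance matrix with noise of variance $N\sigma^2$, until $N$ calls have succeeded. They average these outputs on the surviving columns. There are fewer than $2N$ calls in all, and each costs at most $1/N$ of a centralized release. $\square$

**Challenges.** This argument works because the covariance matrix after a crash is a submatrix of the one before it. For a general task, an earlier partial release is useless to the survivors. Moreover, anything that the survivors could recover after an honest client's crash can be recovered at once by a coalition that simulates that crash.

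## 4 OUR SOLUTION AND ANALYSIS

**Idea.** TRACE releases the result through a countdown. After step $t$, the survivors of a crash set $B$ can recover the result exactly when $\tau(B)\le t$. Here $\tau(B)$ counts the edges of a secret random hypergraph that lie inside $B$.

Let $j$ be honest. The adversary knows $\tau$ only on sets containing $j$, so it cannot tell an edge $e$ from the edge $e\cup\{j\}$. To see the result and deny it to the others, it must stop the countdown at the right moment or crash all members of some edges. Either way, it occasionally reacts to an edge that contains $j$.

We therefore reward each client for the edges of which it is the last survivor. With a committee of size $n$, each exposed output multiplies the weight of $j$ by about $1+\tilde\Omega(1/\sqrt n)$ on average. A weight cannot exceed $1$, so only $\tilde O(\sqrt n)$ outputs are exposed.

**Parameters.** Fix a failure probability $\beta\le1/2$ and a large absolute constant $C_0$. Set
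$$\ell=\lceil C_0\ln(N/\beta)\rceil,\quad n=\min\{N,\lceil N\ell/h\rceil\},\quad Q=\sqrt n,\quad K=\ell^3,\quad\lambda=\ell^{-6},\quad H=(n\ell)^4,$$
$$g(x)=\frac1{1+\max\{3\ell-x,0\}},\qquad\psi(\mu)=3\ell\min\{1,e^{-(\mu-1)/K}\}.$$

**Noisy readings.** The survivors need to estimate the *margin* $\mu=t-\tau(B)$. Its exact value would tell the adversary which edges contain $j$, and a single noisy value could be suppressed by a crash. We therefore use many weak measurements.

A *reading* of a function $F$ is a call that outputs $F(\mu)/\sqrt H+\xi$ to all participants, with fresh $\xi\sim\mathcal N(0,1)$. A *block* repeats readings until $H$ of them have succeeded. Its *value* is their sum divided by $\sqrt H$.

**The algorithm.** We outline TRACE in Algorithms 1 and 2.

---

**Algorithm 1:** TRACE

1. Repeat, until it succeeds, a call that draws a uniformly random committee of $n$ clients.
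2. Let $\mathcal C$ be its live members and let $p$ be the uniform probability vector on $\mathcal C$.
3. Run Algorithm 2 until a result is delivered, for at most $n$ phases. Halt if the committee becomes empty.

---

**Algorithm 2:** One phase

1. **Deal.** The set $S$ of all live clients makes a call that computes $y=(S,\mathcal M_S(D))$. For every $e\subseteq\mathcal C$, the call draws an independent $X_e\sim\mathrm{Poisson}(\nu_e)$, where
$$\nu_\emptyset=H,\qquad\nu_e=\prod_{i\in e}q_i\quad(e\ne\emptyset),\qquad q_i=Qp_i.$$
It gives $\mathcal C$ an XOR sharing of $(y,X)$. If it fails, delete the crashed clients, renormalize $p$, and repeat. Define $\tau(B)=\sum_{e\subseteq B}X_e$.
2. **Countdown.** For $t=1,\dots,2H$, the committee makes a call. For every $B\subsetneq\mathcal C$, the call gives $\mathcal C\setminus B$ a fresh XOR sharing of $\tau(B)$, of all values $\tau(B\cup\{i\})$, and of a backup. The backup is $y$ if $\tau(B)\le t$, and $\perp$ otherwise. Stop at the first failed call, and let $t$ be the last successful step. If $t=0$, go to Step 6.

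   From now on, $B$ is the growing set of members that have crashed since the deal. All calls are made by $\mathcal C\setminus B$ using its shares from step $t$.
3. **Measure.** Run one block with $F(\mu)=\mu/K$. Let $Y$ be its value and set $G=g(Y)$.
4. **Guard.** Run blocks with $F=\psi$. After each block:
   - If, for some $r\ge1$, the values of the last $r$ guard blocks sum to at least $2\ell\sqrt r$, *give up* and go to Step 5.
   - Otherwise, if no member crashed during the block, make a call that opens the backup. If it succeeds, broadcast the backup as the result and halt.
5. **Reward.** Repeat, until it succeeds, a call that privately gives each survivor $i$ the number $W_i=\tau(B\cup\{i\})-\tau(B)$. If now $|B|\le Q$ and $p(B)\le1/Q$, each survivor broadcasts $W_i$, and $\lambda GW_i/n$ is added to $p_i$.
6. Announce the end of the phase, delete the crashed members, and renormalize $p$.

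---

**Overheads.** Every guard block except the last is accompanied by a crash, so a phase has at most $n$ of them. The total number of rounds is $\mathrm{poly}(N,\log(1/\beta))$. The shares have size exponential in $n$, so TRACE shows what is achievable and is not a practical protocol.

### 4.1 Analysis

**Theorem 1.** *For every task, every dataset and every adversary of Section 2.2, TRACE has the following properties.*

1. *Except with probability $\beta$, all honest clients output the same pair $(S,a)$, where $S$ contains every client that never crashes. The pair is one of at most $N$ results $(S,\mathcal M_S(D))$ computed with fresh coins.*
2. *The adversary's view is within total variation distance $\beta$ of the output of a simulator that knows only the corrupted columns and adaptively requests at most*
$$L=O\big(\sqrt{N/h}\,\log^{13}(N/\beta)\big)$$
*runs of mechanisms $\mathcal M_S$ on $D$.*

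The proof is in Appendix A.1.

**Corollary 1.** *For $\epsilon\le1$ and $\delta\le1/2$, the product queries have an $(\epsilon,\delta)$-coalition-observed DP protocol with $\mathrm{poly}(N,\log(1/\delta))$ rounds that is $\tilde O((N/h)^{1/4}\sqrt d/\epsilon)$-accurate.*

*Proof.* Take $\beta=\delta/200$. Let $\mathcal M_S$ add Gaussian noise with $\sigma=O(\sqrt{Ld\log(1/\delta)}/\epsilon)$ to $f_S$, so that the simulator is $(\epsilon,\delta/2)$-DP. Passing to the real view adds $(1+e^\epsilon)\beta\le\delta/2$. With probability $0.995$, all of the at most $N$ results have error $O(\sigma\sqrt{\log(Nd)})$. $\square$

## 5 LOWER BOUND

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$N/h\ge C\ln(NR),\quad 0<\epsilon\le1,\quad\delta\le\epsilon/100,\quad d\ge CN^3\ln^2(NR),\quad m\ge d^4/\epsilon.$$
*Then every $R$-round, $\alpha$-accurate, $(\epsilon,\delta)$-coalition-observed DP protocol for product queries has*
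$$\alpha\ge c\left(\frac N{h\ln(NR)}\right)^{1/4}\frac{\sqrt d}\epsilon.$$

**Idea.** Take $h=1$ and $k\approx\sqrt N$. An attacker who saw every state would wait until some answer starts to be recoverable without a random set of $k$ clients. It would then crash such a set just in time to destroy that answer, and could repeat this about $N/k$ times.

The real attacker can examine only sets containing the honest client $j$. An entropy bound shows that each crash decision then reveals only $\tilde O(1/k)$ information about $j$. The two attackers therefore behave alike for about $k$ decisions. This yields $\tilde\Omega(\sqrt N)$ answers to nearly orthogonal queries, which suffice for reconstruction. The proof is in Appendix A.2.

## 6 CONCLUSION

Against an unbounded adversary that crashes clients, guaranteed output in polynomially many rounds costs $\tilde\Theta(\sqrt{N/h})$ runs of the mechanism in the worst case. For product queries on large datasets, this is a factor $\tilde\Theta((N/h)^{1/4})$ in error.

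Our results have three limits. TRACE is inefficient, and we have analyzed it only against crashes. The attack takes time exponential in $N$, so it gives no bound for adversaries running in time polynomial in $N$. Finally, Theorem 2 uses the requirement that the clients obtain the result, and does not cover delivery to the server alone.

# A APPENDIX

## A.1 DETAILED ANALYSIS FOR TRACE

Constants in $O(\cdot)$ do not depend on $C_0$, which we take sufficiently large.

Fix an honest committee member $j$, and give the adversary the states of all other clients. In a deal it sees only uniform shares, so whether the deal succeeds is independent of $(y,X)$.

We first study one phase. Condition on the past and on $y$, and assume that $np_j=Qq_j\ge1/2$. The adversary's shares can be generated from $y$, independent coins, and
$$V=(\tau(B))_{B\ni j}.$$
Fix these coins and the adversary's own. An *outcome* consists of $X$ and all readings, including those of failed calls. Up to the successful reward call, the adversary's decisions depend only on $V$, the readings, the opened backups, and the rewards of clients other than $j$.

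We use the following notation.

- The phase is *scored* if it reaches Step 5 and passes the test there. It is *void* if $t\ge1$ and it is not scored. A phase that delivers is thus void. We write $\mathrm{void}$ for the indicator.
- In a scored phase, let $B_1$ be the crash set when the guard gives up, and put
$$M=\tau(B_1)-X_\emptyset,\qquad W=\sum_{e\subseteq B_1}X_{e\cup\{j\}}\le W_j.$$
In any other phase, put $G=M=W=0$.
- Let $\mu_0=t-X_\emptyset$ and $\mathrm{leak}=\mathbf 1[\mu_0\ge-1]$. If $\mathrm{leak}=0$, every backup is $\perp$, including those of the failed countdown step.

**Lemma 1.** *There is an event $\mathcal G_0$ of probability $1-O(e^{-\ell})$ on which the following hold.*

*(a) $|X_\emptyset-H|\le\ell\sqrt H$.*

*(b) For every $B\subseteq\mathcal C$ with $p(B)\le1/Q$, writing $b=|B|+1$, we have $\tau(B)-X_\emptyset=O(b\ell)$ and*
$$\sum_{i\notin B}\big(\tau(B\cup\{i\})-\tau(B)\big)\le Q+2Q^2p(B)+O\big(\sqrt{Qb\ell}+b\ell\big).$$

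*(c) Any $r$ consecutive noise variables $\xi_s$ sum to at most $\ell\sqrt r/2$ in absolute value. The total noise in the values of any $r$ consecutive blocks is less than $\ell\sqrt r$ in absolute value.*

*(d) An opening is attempted only when $\mu>1$. The guard gives up only when $\mu\le K\ell$.*

*(e) Shifting the margin by $+1$ or $-1$ from any reading onward multiplies the density of the readings by $1\pm O(1/\ell)$.*

*Proof.* Part (a) is a Poisson tail bound.

The two variables in (b) are Poisson. Since $\prod_{i\in B}(1+q_i)\le e^{Qp(B)}\le1+2Qp(B)$, their means are at most $2$ and $Q+2Q^2p(B)\le3Q$. A Poisson variable of mean $\nu$ exceeds $\nu+\sqrt{2\nu x}+x$ with probability at most $e^{-x}$. Take $x=2b\ell$ and a union bound over $B$.

The first statement of (c) is a union bound over $\mathrm{poly}(n\ell)$ intervals. At most $n$ readings fail, so the noise in $r$ blocks is at most $(\ell/2)(\sqrt{rH+n}+n)/\sqrt H<\ell\sqrt r$.

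For (d), a crash-free block after which the guard does not give up has value below $2\ell$. By (c), $\psi(\mu)<3\ell$, so $\mu>1$. Next, $\mu$ never increases during the readings, so $\psi(\mu)$ never decreases. If the guard gives up because of the last $r\le n$ blocks, then $r\psi(\mu)\ge\ell\sqrt r$ at that time. Hence $\mu\le1+K\ln(3\sqrt n)\le K\ell$.

For (e), consider a guard block followed by $r\ge1$ blocks at which the guard does not give up. By (c), the noiseless values of these $r$ blocks sum to at most $3\ell\sqrt r$. Thus $\psi(\mu)\le3\ell/\sqrt r$ throughout the earlier block. Each block has at most $2H$ readings. Using $\psi\le3\ell$ for the last two blocks, we get
$$\sum_{\text{guard readings}}\psi(\mu)^2/H\le18\ell^2(3+\ln n)=O(\ell^3).$$

Fix the sign of the shift, and let $a_s$ be the resulting change in the mean of reading $s$. It is determined before $\xi_s$ is drawn. We have $|a_s|=1/(K\sqrt H)$ in Step 3 and $|a_s|\le2\psi(\mu)/(K\sqrt H)$ in Step 4. On (c), therefore, $\sum a_s^2\le v$ for a fixed $v=O(\ell^{-3})$, which we take to be at least $2/K^2$.

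Stop the martingale $\sum a_s\xi_s$ before $\sum a_s^2$ exceeds $v$. By the Gaussian maximal inequality, it stays within $2\sqrt{v\ell}=O(1/\ell)$ of zero except with probability $2e^{-2\ell}$. The logarithm of each ratio in (e) is a suffix sum of the terms $a_s\xi_s-a_s^2/2$, which proves the claim. $\square$

Let $\Lambda=\exp\sum_s(a_s\xi_s-a_s^2/2)$ for the shift $+1$, stopped as above. It is the final value of a martingale of mean one, and $\mathbb E\Lambda^2\le e^v\le2$.

The next lemma is a version of the Mecke formula for Poisson variables, adjusted for the readings.

**Lemma 2.** *There is $T=O(q_jQ\ell)$ such that $\mathcal G=\mathcal G_0\cap\{W<T\}$ has probability $1-O(e^{-\ell})$. Put $\overline W=W\cdot\mathbf 1[W\le T]$. For every nonnegative function $\chi$ with $\chi(0)=0$,*
$$\mathbb E[\chi(G)\overline W]\ge q_j\,\mathbb E\big[\mathbf 1_{\mathcal G}\,\chi(G)\,(\Lambda X_\emptyset/H+M/2)\big].\tag{1}$$

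*Proof.* Take a scored outcome $o\in\mathcal G_0$ and a set $e\subseteq B_1$ with $X_e\ge1$. Let $o^e$ have the same readings, with one copy of $e$ replaced by $e\cup\{j\}$.

This replacement preserves $V$ and the rewards of clients other than $j$. It raises the margin by one from the time when $e\subseteq B$, so by (d) all openings still give $y$. Hence $o^e$ has the same crashes and the same $G$, while $W$ grows by one. Comparing the densities $P$ of the two outcomes gives
$$(X_{e\cup\{j\}}+1)\,P(o^e)=\frac{\nu_{e\cup\{j\}}}{\nu_e}\,X_e\,\Lambda_e\,P(o),\tag{2}$$
where $X$ refers to $o$. Here $\Lambda_e=1\pm O(1/\ell)$ by (e), and $\Lambda_\emptyset=\Lambda$. The ratio of intensities is $q_j/H$ for $e=\emptyset$ and $q_j$ otherwise. For each $e$, the map $o\mapsto o^e$ is injective.

The replacement can also be reversed, starting from a scored outcome $o^e\in\mathcal G_0$. The openings are again unchanged, because they had margin greater than $1$. So (2) holds with $\Lambda_e\le2$. By (a) and (b), every outcome $o$ obtained in this way has $X_\emptyset/H+M=O(Q\ell)$. Summing (2) over $e$ and integrating gives
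$$(r+1)\Pr[\mathcal G_0,\ W=r+1]\le O(q_jQ\ell)\Pr[W=r].$$
Consequently, there is an integer $r_1=O(q_jQ\ell)$ such that, for all $r\ge r_1$,
$$\Pr[W\ge r+1]\le\tfrac12\Pr[W\ge r]+\Pr[\mathcal G_0^c].$$
The first claim follows with $T=r_1+2\ell$, which is $O(q_jQ\ell)$ because $Qq_j\ge1/2$.

For (1), multiply (2) by $\chi(G)$, sum over $e\subseteq B_1$, and integrate over scored $o\in\mathcal G$. All images have $W\le T$, so the left side is at most $\mathbb E[\chi(G)\overline W]$. On the right side, use $\Lambda_e\ge1/2$ for $e\ne\emptyset$. $\square$

The term $M/2$ in (1) is the gain from crashed edges. We next bound the gain from the time at which the countdown stops.

**Lemma 3.** $\ \mathbb E[\mathbf 1_{\mathcal G}\,G(\Lambda-1)]\ge\mathbb E[\mathbf 1_{\mathcal G}(G^2/K-GM/6-\mathrm{void})]-O(1/Q)$.

*Proof.* Outcomes with $t=0$ contribute nothing, so all expectations below are restricted to $t\ge1$. Let
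$$x_0=\mu_0/K+(\xi_1+\dots+\xi_H)/\sqrt H,\qquad G_0=g(x_0),$$
where the first $H$ readings are counted whether or not they succeed. Given $X$ and $t$, tilting by $\Lambda$ shifts each of $\xi_1,\dots,\xi_H$ by $1/(K\sqrt H)$. Hence
$$\mathbb E[G_0(\Lambda-1)]=\mathbb E[\Gamma],\qquad\Gamma=g(x_0+1/K)-g(x_0)\ge0.\tag{3}$$
By Cauchy–Schwarz, inserting $\mathbf 1_{\mathcal G}$ on the left changes it by $O(1/Q)$.

In a scored outcome in $\mathcal G$, the margin stays in $[\mu_0-M,\mu_0]$ during the readings. At most $n$ readings fail, so (c) gives
$$x_0-M/K-1/n\le Y\le x_0+1/n.$$
Both $g$ and $1/g$ are $1$-Lipschitz. We distinguish three cases on $\mathcal G$.

- *Scored, $M=0$.* Then $|G-G_0|\le1/n$. By (d), $\mu_0\le K\ell$, so $x_0+1/K\le3\ell$. In this range $\Gamma\ge G_0^2/K\ge G^2/K-O(1/Q)$.
- *Scored, $M\ge1$.* Then $1/G\le1/G_0+2M$, so $G_0\le3GM$. Thus $|(G-G_0)(\Lambda-1)|=O(GM/\ell)$. Also $G^2/K\le GM/K$.
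- *Void.* Then $G=0$ and $|G_0(\Lambda-1)|\le1$.

In each case, $\Gamma+(G-G_0)(\Lambda-1)\ge G^2/K-GM/6-\mathrm{void}-O(1/Q)$. Combining this with (3) proves the lemma. $\square$

Put $\rho=\lambda\ell/Q$ and $\gamma=1/(50K\ell^2)$. In a phase that does not deliver, let $B$ be the crash set at the successful reward call, or after the failed first step if $t=0$. Let $b=|B|+1$, and let $p_j'$ be the weight of $j$ after the phase. Define
$$\Psi=(p_j/p_j')^\ell\exp(\rho\gamma\cdot\mathrm{leak}-3b/n)$$
if $\mathcal G$ holds and the phase does not deliver, and $\Psi=0$ otherwise.

**Lemma 4.** $\ \mathbb E\Psi\le1$.

*Proof.* We first claim that on $\mathcal G$,
$$\gamma\cdot\mathrm{leak}\le G^2/(2K)+GM/6+\mathrm{void}.\tag{4}$$
By (a), a leak implies $t\ge1$, so we may assume that the phase is scored. Then $Y\ge-(1+M)/K-\ell$, and so $1/G\le5\ell+M$. If $M=0$, the first term on the right of (4) is at least $\gamma$. If $M\ge1$, the second is.

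Now suppose that $\Psi\ne0$. The update rule gives $p_j'/p_j\ge(1+u/\ell)/z$, where
$$u=\rho G\overline W/q_j,\qquad z=1-p(B)+\frac{\lambda G}n\sum_{i\notin B}W_i.$$
Since $\overline W\le T$, we have $u=O(\lambda\ell^2G)\le G/(8K)$. Hence
$$(1+u/\ell)^{-\ell}\le1-u+u^2\le1-u\big(1-G/(8K)\big).$$
By (b) and the AM–GM inequality,
$$\begin{aligned}\ell\ln z&\le-\ell p(B)+\rho G\Big(1+2Qp(B)+O\big(\sqrt{b\ell/Q}+b\ell/Q\big)\Big)\\&\le-\ell p(B)/2+\rho\big(G+G^2/(8K)\big)+O(\rho Kb\ell/Q).\end{aligned}$$
The last term is $O(b/(\ell n))\le b/n$. The bound also holds in unscored phases, where $G=0$.

A void phase that does not deliver has $|B|>Q$ or $p(B)>1/Q$. In such a phase $b/n+\ell p(B)/2\ge1/Q\ge2\rho$. Set
$$w=G+\frac{G^2}{8K}+\gamma\cdot\mathrm{leak}-2\cdot\mathrm{void},\qquad\chi(G)=G\Big(1-\frac G{8K}\Big)(1-2\rho).$$
Then $|w|\le2$, and the preceding bounds show that, in every outcome,
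$$e^{1/n}\Psi\le\mathbf 1_{\mathcal G}\Big(1-u\big(1-G/(8K)\big)\Big)e^{\rho w}\le\mathbf 1_{\mathcal G}\big(1+\rho w+O(\rho^2)-\rho\chi(G)\overline W/q_j\big).$$

Removing $\mathbf 1_{\mathcal G}$ from $\chi(G)\overline W/q_j$ changes its expectation by $O(Q\ell e^{-\ell})=O(1/Q)$. Applying Lemma 2 with (a) and (e), then Lemma 3, and then (4), we obtain
$$\begin{aligned}\mathbb E[\chi(G)\overline W]/q_j&\ge\mathbb E\big[\mathbf 1_{\mathcal G}\big(G\Lambda-G^2/(4K)+GM/3\big)\big]-O(1/Q)\\&\ge\mathbb E\big[\mathbf 1_{\mathcal G}\big(G+3G^2/(4K)+GM/6-\mathrm{void}\big)\big]-O(1/Q)\\&\ge\mathbb E[\mathbf 1_{\mathcal G}w]-O(1/Q).\end{aligned}$$
Therefore $e^{1/n}\mathbb E\Psi\le1+O(\rho/Q)=1+O(\ell^{-5})/n\le e^{1/n}$. $\square$

*Proof of Theorem 1.* At most $N$ committees are drawn, and each misses all honest clients with probability at most $e^{-\ell}$. Suppose that the final one has an honest member $j$.

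Multiply the variables $\Psi$ of successive phases, stopping before any phase that starts with $np_j<1/2$. By Lemma 4, the product is a nonnegative supermartingale starting at $1$. It stays below $e^{-6}2^\ell$ except with probability $e^62^{-\ell}$. The event $\mathcal G$ holds in all these phases except with probability $O(ne^{-\ell})$. These failure probabilities, together with that of the committee, sum to at most $\beta$. Assume that none of the failures occurs.

Initially $p_j\ge1/n$, and failed deals can only increase $p_j$. Also $\sum b\le2n$. After any number of phases without delivery, the bound on the product thus gives
$$(np_j)^{-\ell}\exp\Big(\rho\gamma\sum\mathrm{leak}\Big)<2^\ell.$$
In particular $np_j>1/2$, so the stopping rule never applies. Since $p_j\le1$, we also get
$$\sum\mathrm{leak}\le\ell\ln(2n)/(\rho\gamma)\le50\ell^{12}\sqrt n.$$
The delivering phase adds at most one more leak.

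A phase with no committee crash has $\mu=2H-X_\emptyset>K\ell$ by (a), so it delivers by (d). At most $n-1$ members crash, so some phase delivers. By (d), the delivered value is $y$, and $j$ broadcasts it. This proves part 1.

The simulator runs the protocol with the adversary. It requests a phase's $y$ only when the adversary's shares or an opening would reveal it, which requires $\mathrm{leak}=1$. It halts if the committee has no honest member or more than $50\ell^{12}\sqrt n+1$ requests are needed. Until then the simulation is exact. This proves part 2. $\square$

## A.2 PROOF OF THE LOWER BOUND

The notation of this section is independent of Appendix A.1.

**Reductions.** Partition the clients into $\lfloor N/h\rfloor$ groups of size at least $h$. In each group, one client holds data and the others hold only $+1$ entries. Treat each group as a single client, which belongs to a label when its data holder does. This reduces the problem to $h=1$.

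Next, repeat each record $\lfloor1/\epsilon\rfloor$ times, pad with fixed records, and rescale the answers. By group privacy, it suffices to consider a $(1,0.03)$-DP protocol with $h=1$ and $m\ge d^4$. For a large absolute constant $C_1$, put
$$\kappa=\ln(NR),\qquad L=\big\lfloor\sqrt{N/\kappa}/C_1\big\rfloor,\qquad k=\lceil C_1L\kappa\rceil.$$
We take $C$ large relative to $C_1$, so that $L\ge1$ and $Lk\le2N/C_1$. Assume for contradiction that $\alpha\le\sqrt{Ld}/80$. We call a quantity *small* if it tends to zero as $C_1\to\infty$, uniformly in the other parameters.

**Recognizing answers.** Draw $D$ uniformly, and draw an independent uniform subset $J\subseteq[d]$. An output $(S,a)$ is *accepted* if $|a_c-f_S(D)_c|\le\alpha$ for every $c\in J$. We hard-wire $J$ and all columns with indices in $J$ into the adversary, so it can test acceptance. The privacy violation will concern the other columns.

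A *schedule* assigns each client a crash round in $\{1,\dots,R+1,\infty\}$. Crashing in round $R+1$ only discards the client's output. Given $D$ and the protocol's randomness, all schedules together produce at most $N(R+2)^N$ outputs, and these do not depend on $J$. Write $v_r(S,c)=\prod_{i\in S}x_i[r,c]$.

**Lemma 5.** *Except with small probability, the following hold.*

*(a) $d/3\le|J|\le2d/3$.*

*(b) Every accepted output of every schedule has error above $\alpha$ in at most $r_0=O(N\kappa)$ coordinates.*

*(c) The label of an accepted output contains no client that crashes in round $1$ of its schedule.*

*(d) $|\sum_rv_r(S,c)v_r(S',c')|\le m/(Ld)$ for all $(S,c)\ne(S',c')$ with $S,S'$ nonempty.*

*Proof.* Part (a) is a Chernoff bound. An output with more than $r_0$ inaccurate coordinates is accepted with probability at most $2^{-r_0}$, which gives (b) by a union bound.

If client $i$ crashes in round $1$, the outputs do not depend on $x_i$. Given everything else, the coordinates of $f_S$ for $S\ni i$ are independent sums of $m$ uniform signs. Each lies within $\alpha$ of a given number with probability at most $1/2$. Acceptance thus has probability at most $2^{-|J|}$, and a union bound gives (c).

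Each sum in (d) consists of $m$ independent uniform signs. Apply Hoeffding's inequality and a union bound over at most $4^Nd^2$ pairs. $\square$

We also need a standard type of comparison through Hellinger distance.

**Lemma 6.** *Let $P,P'$ be laws of a process with boundedly many steps and the same initial distribution. Let $\eta$ be the sum over its steps of $1-\sum_x\sqrt{P(x\mid\mathrm{past})P'(x\mid\mathrm{past})}$. For every $\theta\in(0,1)$,*
$$\mathrm{TV}(P,P')\le2\sqrt{2\theta}+\mathbb E_P[\eta]/\theta.$$

*Proof.* Let $P''$ follow $P'$ until the first step that would bring the running sum above $\theta$, and follow $P$ from that step on. Backward induction shows that the Hellinger affinity of $P$ and $P''$ is at least $1-\theta$. Hence $\mathrm{TV}(P,P'')\le\sqrt{2\theta}$. The laws $P'$ and $P''$ can be coupled to agree unless the switch occurs, which has probability at most $P(\eta>\theta)+\sqrt{2\theta}$. $\square$

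**Lemma 7.** *Let $j$ be a uniformly random client. An adversary that corrupts all other clients can, with probability at least $0.95$, compute accepted outputs with at least $L/2$ distinct labels, all containing $j$.*

*Proof.* Put $\Delta=\lceil4\log_2N\rceil$, $u_l=(L-l)\Delta$ and $\varphi_0=(NR)^{-5}$. Then $u_0\le k/400$.

A *position* $(t,A,l)$ records that the schedule is fixed before round $t$, that the clients outside $A$ crash by round $t$, and that $l$ sets of $k$ clients have been crashed so far. We always have $|A|\ge N-Lk\ge N/2$. By a Chernoff bound:

($\star$) If $Z\subseteq A$ and $|Z|\ge|A|/200$, a uniform $k$-subset of $A$ has at most $u_0$ elements in $Z$ with probability at most $e^{-k/1600}<\varphi_0$.

For $B\subseteq A$, we define two sets of accepted outputs, ranging over all schedules consistent with the position.

- $\mathcal K^-(B)$ ranges over schedules in which the clients of $B$ also crash in round $t$.
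- $\mathcal K^+(B)$ ranges over schedules in which all of $A$ survives round $t$ and the clients of $B$ crash in round $t+1$.

In both cases other clients may crash as well, so both sets shrink as $B$ grows. If $j\in B$, the adversary can compute both sets before committing to its crashes in round $t$. It has seen what its clients would receive in that round, and $j$ takes no further part.

Call $B$ *$\pm$-covered* if $\mathcal K^\pm(B)$ contains a label $S$ with $|A\setminus S|\le u_l$. Let $\varphi^\pm$ be the fraction of $k$-subsets of $A$ that are $\pm$-covered. Let $\varphi_i^+$ be the $+$-covered fraction among those containing $i$.

**The ideal attack.** Start at $(1,[N],0)$. At each position, *fire* with probability $1-\exp(-N^2\varphi^+)$. On firing, draw a uniform $k$-subset $B'\subseteq A$ and move to $(t,A\setminus B',l+1)$. Otherwise *advance* to $(t+1,A,l)$. Stop when $l=L$ or $t=R+1$. There are at most $R+L$ steps. Let $P$ be the joint law of the data, all randomness, the path and $j$. Under $P$, the client $j$ is independent of everything else.

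**The real attack.** The adversary does the same with $\varphi_j^+$ in place of $\varphi^+$, and records $\mathcal K^\pm(\{j\})$ at every position. If it draws a set containing $j$, it stops attacking. For the analysis only, continue such a path by the ideal rule, and call the resulting law $P'$.

**The two attacks are close.** Fix a position with $\varphi=\varphi^+>0$, and put $s=N^2\varphi$ and $\pi_i=\varphi_i^+/\varphi$. The firing bit can be generated from a Poisson variable of mean $s$, or from an exponential variable of rate $s$. By data processing, when $j=i$ the step contributes to $\eta$ at most
$$\min\{s/2,1\}(\sqrt{\pi_i}-1)^2\le2(1-e^{-s})(\sqrt{\pi_i}-1)^2.$$

List a uniformly random $+$-covered set in random order. The list has entropy at least $\ln\varphi+k\ln(|A|-k)$, and each entry has law $(\pi_i/|A|)_{i\in A}$. Bound the squared Hellinger distance of this law from uniform by its relative entropy. Subadditivity of entropy then gives
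$$\frac1{|A|}\sum_{i\in A}(\sqrt{\pi_i}-1)^2\le\frac{\ln(1/\varphi)}k+\ln\frac{|A|}{|A|-k}\le\frac{\ln(1/\varphi)}k+\frac{4k}N.$$
The left side is also at most $2$, which we use when $\varphi<\varphi_0$. The firing probabilities have expected sum at most $L$. Hence
$$\mathbb E_P[\eta]\le2L\Big(\frac{5\kappa}k+\frac{4k}N\Big)+(R+L)N^2\varphi_0,$$
which is small. By Lemma 6, $\mathrm{TV}(P,P')$ is small.

**Bad events under $P$.** At a given position, call $i\in A$ *rich* if $\mathcal K^-(\{i\})$ has at least $L$ distinct labels containing $i$, and *poor* otherwise. Let $\mathcal F$ be the union, over poor $i$, of the labels in $\mathcal K^-(\{i\})$ that contain $i$. Then $|\mathcal F|\le NL$. Each of the following events has small probability.

1. The attack advances with $\varphi^+>1/N$. The probability is at most $(R+L)e^{-N}$.
2. It fires with $\varphi^+<\varphi_0$. The probability is at most $(R+L)N^2\varphi_0$.
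3. It fires with $\varphi^-\le1/N$ and draws a $-$-covered set. The probability is at most $L/N$.
4. At some firing, a label $S\in\mathcal F$ has $|A\setminus S|>u_l$ but $|(A\setminus B')\setminus S|\le u_{l+1}$.

For event 4, the set $B'$ must contain $\Delta$ out of $u_l+1$ fixed elements. For one label, this has probability at most
$$\binom{u_l+1}\Delta\Big(\frac k{|A|}\Big)^\Delta\le(4eLk/N)^\Delta\le N^{-4}.$$
A union bound over labels and firings gives $L^2/N^3$.

Exclude these four events, and assume Lemma 5(c).

Suppose that the path ends at $t=R+1$, and that $j\in A$ has an accepted output whose label contains $A$. Then at the last advance, every set avoiding $j$ was $+$-covered, which is event 1. In the real attack, $j$ has such an output with probability at least $0.99$. The probability that $j$ is ever drawn is at most $Lk/N$ under $P$. As $P$ and $P'$ are close, the ideal attack therefore fires $L$ times, except with probability $0.01$ plus a small quantity.

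**Counting labels.** If at some position at least $99\%$ of $A$ is rich, then $j$ is rich at the first such position, except with probability $0.01$ plus a small quantity. In that case we are done. Suppose that there is no such position.

We claim that $\varphi^-\le1/N$ at every position. Initially $\varphi^-=0$, by Lemma 5(c) and $k>u_0$. After an advance, the new $\varphi^-$ is the old $\varphi^+$, so the claim follows from the exclusion of event 1.

Now consider a firing. By induction and the exclusion of event 3, $B'$ is not $-$-covered. At least a $1/200$ fraction of $A'=A\setminus B'$ was poor before the firing. Suppose that $B\subseteq A'$ contains more than $u_0$ of these poor clients and is $-$-covered at the new position by a label $S$. Then $S$ contains a poor $i\in B$. At the old position, $S$ is a label of both $\mathcal K^-(\{i\})$ and $\mathcal K^-(B')$. So $S\in\mathcal F$, and the exclusion of event 4 gives $|A\setminus S|\le u_l$. This makes $B'$ $-$-covered, a contradiction. By ($\star$), the new $\varphi^-$ is below $\varphi_0$, which proves the claim.

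At a firing, call $i\in A$ *served* if $\mathcal K^+(\{i\})$ has a label $S\ni i$ with $|A\setminus S|\le u_l$. A $+$-covered set has at most $u_0$ unserved members. Since $\varphi^+\ge\varphi_0$, ($\star$) shows that fewer than $|A|/200$ clients of $A$ are unserved. By Markov's inequality, $j$ is served at $L/2$ or more of the $L$ firings, except with probability $0.01$ plus a small quantity.

Labels that serve $j$ at different firings are distinct. Indeed, every output obtained after a firing belongs to that firing's set $\mathcal K^-(B')$, which has no label with $|A\setminus S|\le u_l$.

The total failure probability under $P$ is $0.02$ plus a small quantity. The same holds under $P'$, and so for the real attack. Taking $C_1$ large proves the lemma. $\square$

*Proof of Theorem 2.* Run the attack, and suppose that the conclusions of Lemmas 5 and 7 hold. Keep $L'=\lceil L/2\rceil$ accepted outputs $(S,a^S)$ with distinct labels containing $j$.

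Choose a record $r$ uniformly, independently of the execution. For $c\notin J$, write $x_j[r,c]=\sigma z_c$, where $\sigma$ and the $z_c$ are independent uniform signs. We give a predictor $j$, $J$, $r$, the $z_c$, all other entries of $D$, and the adversary's view.

The two values of $\sigma$ give neighboring datasets, and the adversary's hard-wired information does not depend on $\sigma$. By $(1,0.03)$-DP, any predictor guesses $\sigma$ with probability at most $(e+0.03)/(e+1)<0.75$.

Consider the following predictor. For each kept $S$ and each $c\notin J$, it computes
$$b(S,c)=a_c^S-\sum_{r'\ne r}v_{r'}(S,c),\qquad\text{clipped to }[-\alpha-1,\alpha+1].$$
Because $j\in S$, it knows $\sigma v_r(S,c)$. It outputs the sign of $\sum_{S,c}b(S,c)\,\sigma v_r(S,c)$, and is correct whenever $\langle b,v_r\rangle>0$. Here all vectors are indexed by the kept $S$ and by $c\notin J$.

Let $E(S,c)=a_c^S-f_S(D)_c$ when this error is at most $\alpha$ in absolute value, and let $E(S,c)=0$ otherwise. The vector $E$ does not depend on $r$. On accurate coordinates, $b=v_r+E$. By Lemma 5(a) and (b),
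$$\langle b,v_r\rangle\ge L'd/3-L'r_0(\alpha+2)+\langle E,v_r\rangle\ge L'd/4+\langle E,v_r\rangle.$$
The last step uses $\alpha\le N^{1/4}\sqrt d$ and $d\ge CN^3\kappa^2$.

By Lemma 5(d) and Gershgorin's theorem, $\sum_rv_rv_r^T$ has spectral norm at most $2m$. Hence
$$\frac1m\sum_r\langle E,v_r\rangle^2\le2\|E\|_2^2\le2L'd\alpha^2.$$
By Markov's inequality, $|\langle E,v_r\rangle|\ge L'd/4$ for at most a fraction $32\alpha^2/(L'd)\le0.01$ of the records. The predictor therefore succeeds with probability at least $0.9$, a contradiction.

We conclude that $\alpha>\sqrt{Ld}/80=\Omega((N/\kappa)^{1/4}\sqrt d)$. Undoing the two reductions replaces $N$ by $\lfloor N/h\rfloor$ and multiplies the bound by $\lfloor1/\epsilon\rfloor$, which proves the theorem. $\square$
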